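# The one-pass space complexity of finding positives and of ℓ₂ sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of $n$ increments and decrements defines a vector of dimension $m\le n$. Suppose its positive coordinates have larger $\ell_2$ norm than its negative ones. We show that finding a positive coordinate in one pass takes $\Theta(\log^2 m\,\log n\,\log(1/\delta))$ bits, for every error probability $\delta$ between $1/m$ and $1/2$. The same proof shows that one-pass $\ell_2$ sampling, even with total variation error $1/3$, needs $\Omega(\log^2 m\,\log n)$ bits. For streams of polynomial length this is $\Omega(\log^3 m)$. It matches the known samplers and closes a gap left by Jowhari, Sağlam and Tardos [JST11] and by Jayaram and Woodruff [JW21]. When $n\ge m^{20}$, we also obtain tight bounds for finding positives in $\ell_p$, for every bounded $p\ge2$. Our main tool is a lemma that hides a large coordinate from linear measurements in noise of one sign. We apply it at $\Omega(\log m)$ scales at once.

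## 1 Introduction

Gopalan and Radhakrishnan [GR09] showed that a duplicate among $m+1$ symbols from $[m]$ can be found in one pass with polylogarithmic space. They start every counter at $-1$, so that the duplicates are the positive counters. They then ask how much the positive counters must outweigh the negative ones for one of them to be found.

A *stream of increments* is a sequence of at most $n$ pairs $(i,c)$ with $i\in[m]$ and $c\in\{\pm1\}$. Its frequency vector $f$ has $f[i]$ equal to the sum of the increments to $i$. Write $\ell_p^+(f)$ and $\ell_p^-(f)$ for the $\ell_p$ norms of the positive and negative parts of $f$.

**PROBLEM 1.** $\ell_p$-FINDPOSITIVE: *Given a stream of increments with $\ell_p^+(f)>\ell_p^-(f)$, return an index of positive frequency.*

They solved this problem in polylogarithmic space for $p=1$ and $p=2$, and proved that $p>2$ needs polynomial space. Later algorithms go through the following primitive, which is now a basic tool in streaming.

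**PROBLEM 2.** $\ell_p$ SAMPLING: *Given a stream of increments with $f\ne0$, return a random index whose distribution is within total variation distance $1/3$ of $\big(|f[i]|^p/\|f\|_p^p\big)_{i\in[m]}$.*

This is a weak requirement. Perfect samplers meet it, and so do samplers with small relative error, after $O(1)$ repetitions to reduce their failure probability.

At the borderline $p=2$, the best upper and lower bounds for both problems have differed by a factor of $\log m$. We show that the upper bounds are optimal.

### 1.1 Related work

In this subsection $n$ is polynomial in $m$, and the error is constant unless stated otherwise.

**Algorithms.** The algorithm of [GR09] for $\ell_2$-FINDPOSITIVE uses $O(\log^4m)$ bits. Monemizadeh and Woodruff [MW10] introduced $\ell_p$ sampling. Andoni, Krauthgamer and Onak [AKO11] and Jowhari, Sağlam and Tardos [JST11] improved the space by scaling the coordinates at random. The resulting bound is $O(\log^2m)$ for fixed $p<2$, but $O(\log^3m)$ for $p=2$. Jayaram and Woodruff [JW21] obtained perfect samplers with these bounds, given free random bits, and again left open whether $p=2$ needs the extra factor.

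**Lower bounds.** For $p\le2$, the best lower bound was $\Omega(\log^2m)$ [JST11]. Kapralov *et al.* [KNP+17] extended it to $\Omega(\log^2m\log(1/\delta))$ for error $\delta$. For fixed $p>2$, Woodruff, Xie and Zhou [WXZ25] gave samplers using $m^{1-2/p}\,\mathrm{polylog}\,m$ bits, and a lower bound of $\Omega(m^{1-2/p}\log m)$ on the dimension of linear sketches. Hiding a spike from a linear sketch in Gaussian noise is an established method; see [PW11, ANPW13].

**Streams and sketches.** Li, Nguyen and Woodruff [LNW14] showed that algorithms for extremely long streams can be replaced by linear sketches. Hosseini, Lovett and Yaroslavtsev [HLY19] gave a Fourier-analytic proof for modular updates. Jiang, Liu and Yu [JLY26] treated streams of polynomial length. Our Lemma 5.1 is a reduction of this kind and follows the Fourier approach. We prove the version we need and claim no novelty for the method.

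### 1.2 Our results

All the results concern one pass and large $m$. The lower bounds hold even for algorithms with free random bits and a free clock.

**THEOREM 1.** *For $n\ge m$ and $1/m\le\delta\le1/2$, the space complexity of $\ell_2$-FINDPOSITIVE with error $\delta$ is*
$$\Theta\big(\log^2m\,\log n\,\log(1/\delta)\big).$$

Call a stream *strict* if no frequency is negative at any time.

**THEOREM 2.** *For $n\ge m$, $\ell_2$ SAMPLING requires $\Omega(\log^2m\,\log n)$ bits, even on strict streams.*

Together with [JW21], this shows that $\ell_2$ sampling takes $\Theta(\log^3m)$ bits on streams of polynomial length. It is therefore strictly harder than $\ell_p$ sampling for every fixed $p<2$.

Both theorems follow from a bound that also describes the transition to $p>2$. Put
$$\lambda=\min\Big\{\log m,\ \frac p{p-2}\Big\},\qquad R(\delta)=\lambda\; m^{1-2/p}\,\big(\log(1/\delta)\big)^{2/p}\log m,$$
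where $\lambda=\log m$ if $p=2$.

**THEOREM 3.** *Fix a constant $p_0$. Let $2\le p\le p_0$, $n\ge m^{20}$ and $1/m\le\delta\le1/2$. The space complexity of $\ell_p$-FINDPOSITIVE with error $\delta$ is $\Theta(R(\delta)\log n)$. Further, $\ell_p$ SAMPLING requires $\Omega(R(1/2)\log n)$ bits, even on strict streams. The implied constants depend only on $p_0$.*

The contribution is in the lower bounds; the matching algorithm uses known techniques. Our hard streams contain deletions, so the bounds do not apply to insertion-only streams. For samplers, we do not determine the dependence on a small failure probability.

### 1.3 Sketch of the lower bound

Take $p=2$ and constant $\delta$. The Isolation Lemma of [GR09] guesses the magnitude of the positive coordinates and subsamples until one of them is a dictator. The guess costs a factor of $\log m$. We show that, in $\ell_2$, this cost multiplies the cost of naming the dictator.

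Suppose first that the algorithm takes $r$ real linear measurements. The input has negative noise of constant size on every coordinate, and a few positive spikes. The measurements give each coordinate a leverage $\tau_i\ge0$, with $\sum_i\tau_i\le r$.

1. A spike of height $a$ at $i$ moves the measurements by about $a\sqrt{\tau_i}$ standard deviations. To stand out among polynomially many candidates, it needs $a^2\tau_i\gtrsim\log m$.
2. We divide the positive mass equally among $L=\Theta(\log m)$ geometrically spaced heights. Spikes of height $a$ then have density about $1/(La^2)$. The probability that $i$ holds a spike that stands out is a *geometric* sum over the heights, and is $O(\tau_i/(L\log m))$.

So the expected number of spikes that stand out is $O(r/(L\log m))$. The leverage spent on a coordinate is useful at essentially one scale. Hence $r=\Omega(\log^2m)$.

Gaussian noise will not do for FINDPOSITIVE. It has positive coordinates, and shifting all of them below zero costs a logarithmic factor in squared norm. We use noise that is essentially bounded. To absorb a spike into it, we spread the spike so thinly that no noise coordinate moves much.

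Finally, an algorithm with $S$ bits behaves on our inputs like $O(1+S/\log n)$ measurements. This supplies the third logarithm.

## 2 Preliminaries

We write $\log$ for the binary logarithm, and put $t=\log(1/\delta)$, so that $1\le t\le\log m$. Constants may depend on $p_0$, and $m$ exceeds a constant depending on $p_0$. An algorithm has $S$ bits of memory. It may consult its position in the stream and a read-only random string for free.

The two problems use the same hard inputs, with opposite signs for the noise.

**DEFINITION 1.** (GOOD VECTORS) *Let $\zeta\in\{\pm1\}$. A vector $x\in\mathbb R^m$ is $\zeta$-good if every coordinate is either* small*, meaning $\zeta x_i\in[1/2,7/2]$, or* large*, meaning $x_i\in[5,m]$, and if*
$$\sum_{i\text{ large}}x_i^p\ \ge\ 100\cdot8^p\,m .$$
*A vector $f$ approximates $x$ if $\|f/\sigma-x\|_\infty\le1/4$ for some $\sigma>0$.*

An algorithm *locates $\zeta$-good vectors with error $\delta$* if, whenever its frequency vector approximates a $\zeta$-good $x$, it returns a large coordinate of $x$ with probability at least $1-\delta$. For $\zeta=+1$ we require this only on strict streams.

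**LEMMA 2.1.** *An algorithm for $\ell_p$-FINDPOSITIVE with error $\delta$ locates $(-1)$-good vectors with error $\delta$. An algorithm for $\ell_p$ SAMPLING on strict streams locates $(+1)$-good vectors with error $1/2$.*

*Proof:* Let $f$ approximate $x$ with factor $\sigma$. Large coordinates have $f[i]\ge\sigma x_i/2$, and small ones have $\sigma/4\le\zeta f[i]\le4\sigma$. Hence
$$\sum_{i\text{ large}}f[i]^p\ \ge\ 100\,(4\sigma)^pm\ \ge\ 100\sum_{i\text{ small}}|f[i]|^p .$$
For $\zeta=-1$, the promise holds and the positive coordinates are exactly the large ones. For $\zeta=+1$, the sampler returns a large coordinate with probability at least $0.99-1/3$. ∎

**Top level view of the proof.** The lower bound has three parts.

1. **Hide** (Section 3): a spike on a coordinate of low leverage can be absorbed by the noise.
2. **Count** (Section 4): few measurements leave few spikes that cannot be absorbed.
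3. **Reduce** (Section 5): a small algorithm yields few measurements.

## 3 Hiding a Dictator

**Spreading a column.** The first lemma writes most columns of a matrix as combinations of the columns with uniformly small coefficients. It is a form of the leverage score reweighting theorem of Cohen *et al.* [CLM+15].

**LEMMA 3.1.** *Let $A$ be a real $r\times m$ matrix and let $\beta>0$. There are $\tau_1,\dots,\tau_m\in[0,\beta]$ with $\sum_i\tau_i\le r$ such that, for every $i$ with $\tau_i<\beta$, some $c\in\mathbb R^m$ satisfies*
$$Ac=Ae_i,\qquad\|c\|_2^2\le\tau_i,\qquad\|c\|_\infty^2\le\beta\tau_i .$$

*Proof:* Let $v_j=Ae_j$ and fix $\kappa>0$. For $y\in(-\infty,0]^m$ put
$$M=\kappa I+\sum_je^{y_j}v_jv_j^{\mathsf T},\qquad\Phi(y)=\ln\det M-\beta\sum_jy_j .$$
Since $\ln\det M\ge r\ln\kappa$, the function $\Phi$ tends to infinity with $\|y\|$ and so attains its minimum. Its $j$-th partial derivative is $\tau_j-\beta$, where $\tau_j=e^{y_j}v_j^{\mathsf T}M^{-1}v_j$. At the minimum, therefore, $\tau_j\le\beta$, with equality if $y_j<0$. Also $\sum_j\tau_j=\operatorname{tr}\big(M^{-1}(M-\kappa I)\big)\le r$.

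Suppose $\tau_i<\beta$, so that $y_i=0$. Put $c_j=e^{y_j}v_j^{\mathsf T}M^{-1}v_i$. Then
$$\|c\|_2^2\le v_i^{\mathsf T}M^{-1}(M-\kappa I)M^{-1}v_i\le\tau_i .$$
Cauchy–Schwarz gives $c_j^2\le\tau_j\tau_i\le\beta\tau_i$. Finally, $Ac=v_i-\kappa M^{-1}v_i$, and $\|\kappa M^{-1}v_i\|_2^2\le\kappa\tau_i$. Let $\kappa\to0$ along a sequence on which these bounded quantities converge. ∎

**The noise.** Let $w_0(u)=\sin^2(\pi(u-1)/2)$ on $[1,3]$, and $w_0=0$ elsewhere. This is a probability density. Let $w$ be its convolution with the Laplace density $\frac\gamma2e^{-\gamma|u|}$, where $\gamma=4\ln m$. The *noise* $U\in\mathbb R^m$ has independent coordinates with density $w$.

The Laplace part exceeds $1/2$ in absolute value with probability $m^{-2}$. Hence
$$\Pr\big[U\in[1/2,7/2]^m\big]\ge1-1/m.\tag{3.1}$$

**LEMMA 3.2.** *If $\|\Delta\|_\infty\le1/\gamma$, then the likelihood ratio of $U+\Delta$ to $U$ has second moment at most $\exp(18\|\Delta\|_2^2)$ under the law of $U$.*

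*Proof:* Consider one coordinate, a shift $|d|\le1/\gamma$, and $w_d(u)=w(u-d)$. The function $\sqrt{w_0}$ is Lipschitz, and its derivative has squared $L^2$ norm $\pi^2/4$. So it differs from its shift by $d$ by at most $\pi^2d^2/4$ in squared $L^2$ norm. Convolution does not increase Hellinger distance, so
$$\int(\sqrt{w_d}-\sqrt w)^2\le\pi^2d^2/4 .$$
The Laplace part gives $w_d\le e^{\gamma|d|}w\le ew$. Therefore
$$\int\frac{w_d^2}{w}-1=\int(\sqrt{w_d}-\sqrt w)^2\Big(1+\sqrt{w_d/w}\Big)^2\le(1+\sqrt e)^2\,\frac{\pi^2d^2}4\le18d^2 .$$
Now multiply over the coordinates. ∎

From here on, $\tau_i$ denotes the numbers of Lemma 3.1 for $\beta=(\ln m)^{-3}$.

**LEMMA 3.3.** (Hiding a Dictator) *Suppose $a\ge(\ln m)^2$ and $a^2\tau_i\le(\ln m)/72$. For $\zeta\in\{\pm1\}$ and every measurable $h:\mathbb R^r\to[0,1]$,*
$$\mathbb E\,h\big(A(ae_i+\zeta U)\big)\ \le\ m^{1/8}\sqrt{\mathbb E\,h\big(A(\zeta U)\big)} .$$

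*Proof:* The hypotheses give $\tau_i<\beta$. Take $c$ from Lemma 3.1 and put $\Delta=\zeta ac$. Then
$$A(ae_i+\zeta U)=A\big(\zeta(U+\Delta)\big).$$
We have $\|\Delta\|_2^2\le(\ln m)/72$ and $\|\Delta\|_\infty^2\le\beta(\ln m)/72\le\gamma^{-2}$. By Lemma 3.2, the likelihood ratio has second moment at most $m^{1/4}$. Apply Cauchy–Schwarz and use $h^2\le h$. ∎

## 4 Finding Positives with Linear Measurements

**The hard distribution.** Set
$$L=\Big\lceil\min\Big\{\frac{\log m}{16},\ \frac1{p-2}\Big\}\Big\rceil,\qquad D=400\cdot16^p .$$
Thus $L=\Omega(\lambda)$. For each *scale* $k=1,\dots,L$, put
$$N_k=100\,t\,4^k,\qquad\rho_k=\frac{N_k}m,\qquad a_k=\Big(\frac D{L\rho_k}\Big)^{1/p}.$$
Independently for each $i$, let $s_i=a_k$ with probability $\rho_k$, for $k=1,\dots,L$, and let $s_i=0$ otherwise. We say that $i$ holds a *spike* if $s_i\neq0$. The input is
$$x=s+\zeta U,$$
with $U$ independent of $s$. Every scale has the same expected mass, $N_ka_k^p=Dm/L$.

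We record three estimates. Since $4^L\le4m^{1/8}$,
$$\rho:=\sum_k\rho_k=O(m^{-7/8}\log m).\tag{4.1}$$
It follows that
$$m^{3/(4p_0)}\le a_k\le16\sqrt m.\tag{4.2}$$
The choice of $L$ gives $L(1-2/p)\le1$, so $(L\,4^L)^{1-2/p}\le16$. Hence, for every $k$,
$$\rho_ka_k^2=\frac{D^{2/p}}L\,(L\rho_k)^{1-2/p}\le\frac{1600D}L\Big(\frac tm\Big)^{1-2/p}.\tag{4.3}$$

A *decoder* is a randomized map from $\mathbb R^r$ to $[m]\cup\{\text{fail}\}$. It *errs* on $x$ if $x$ is $\zeta$-good and its output on $Ax$ is not a large coordinate of $x$.

**THEOREM 4.** *There is a constant $c_0>0$ such that, for every real matrix $A$ with $r\le c_0R(\delta)$ rows, every decoder errs on the hard distribution with probability at least $1.4\,\delta$.*

*Proof:* Call a pair $(i,k)$ *exposed* if $a_k^2\tau_i>(\ln m)/72$. Let $\mu_i$ be the sum of $\rho_k$ over the scales exposed at $i$, and let $\mu=\sum_i\mu_i$.

**Few spikes are exposed.** The heights $a_k$ decrease with $k$. So the scales exposed at $i$, if any, are $1,\dots,k^*$ for some $k^*$. The densities $\rho_k$ grow by a factor of $4$, and therefore
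$$\mu_i\le\frac43\,\rho_{k^*}\le\frac{96\,\tau_i}{\ln m}\,\rho_{k^*}a_{k^*}^2 .$$
Sum over $i$, using (4.3) and $\sum_i\tau_i\le r$:
$$\mu=O\Big(\frac{r\,(t/m)^{1-2/p}}{L\log m}\Big)=O\Big(\frac{rt}{R(\delta)}\Big).$$
Choose $c_0$ so that $\mu\le t/10$.

Let $\mathcal E$ be the event that $s_i\neq a_k$ for every exposed pair $(i,k)$. Since $\mu_i\le\rho\le1/4$,
$$\Pr[\mathcal E]=\prod_i(1-\mu_i)\ge e^{-2\mu}\ge\delta^{1/3}.\tag{4.4}$$
We condition on $\mathcal E$ until the last paragraph of the proof. The $s_i$ remain independent of each other and of $U$. For an unexposed pair, $\Pr[s_i=a_k]$ now lies in $[\rho_k,2\rho_k]$.

**The input is still good.** The number of spikes of scale $k$ has mean at least $N_k-\mu\ge N_k/2$, and its variance is at most its mean. By Chebyshev's inequality, it is less than $N_k/4$ with probability at most $8/N_k$. These probabilities sum to less than $0.03$. Outside these events,
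$$\sum_is_i^p\ge\sum_kN_ka_k^p/4=Dm/4 .$$
Suppose also that $U\in[1/2,7/2]^m$. By (4.2), the spikes are then large coordinates with $x_i\ge s_i/2$, and all other coordinates are small. The large coordinates have mass at least $2^{-p}Dm/4=100\cdot8^pm$.

By (3.1), with probability at least $0.97-1/m$ the vector $x$ is good and its large coordinates are exactly the spikes.

**The decoder misses the spikes.** Let $\pi_i$ be the probability that the decoder returns $i$, given $s_i=0$. Since $\Pr[s_i=0]\ge1/2$, we have $\sum_i\pi_i\le2$.

Fix an unexposed pair $(i,k)$. Let $h(y)$ be the probability that the decoder returns $i$ on input $y+\sum_{j\ne i}s_jAe_j$, taken over its coins and the $s_j$ with $j\neq i$. By (4.2), Lemma 3.3 applies and gives
$$\Pr[\text{the decoder returns }i\mid s_i=a_k]\le m^{1/8}\sqrt{\pi_i}.$$
So the decoder returns a spike with probability at most
$$\sum_i\sum_k2\rho_k\,m^{1/8}\sqrt{\pi_i}\ \le\ 2\rho\,m^{1/8}\sqrt{2m}\ =\ O(m^{-1/4}\log m),$$
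by Cauchy–Schwarz and (4.1).

Given $\mathcal E$, the decoder therefore errs with probability at least $0.9$. By (4.4), it errs with unconditional probability at least $0.9\,\delta^{1/3}$. This is at least $1.4\,\delta$, because $\delta\le1/2$. ∎

## 5 From Streams to Linear Measurements

**LEMMA 5.1.** *Let $n\ge m^{20}$. Suppose an algorithm with $S$ bits locates $\zeta$-good vectors with error $\delta$. For every distribution of $x$, there are a matrix with $O(1+S/\log n)$ rows and a decoder that errs with probability at most $\delta+m^{-2}$.*

*Proof:* Put
$$K=\lfloor n^{1/10}\rfloor\ge m^2,\qquad T=2K^2,\qquad\sigma=K^3,\qquad J=3K^9 .$$

**The stream.** Let $X_1,\dots,X_T\sim N(0,K^{12}I)$ and $g\sim N(0,I)$ be independent of each other and of $x$. Put
$$Z=g-\sum_jX_j,\qquad Y=\sigma x+Z .$$
Write $\lfloor\cdot\rceil$ for coordinatewise rounding. The stream consists of blocks that add the vectors
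$$J\mathbf 1,\quad\lfloor X_1\rceil,\ \dots,\ \lfloor X_T\rceil,\quad\lfloor Y\rceil-J\mathbf 1 .$$
Each block is written as unit increments in a fixed order, and moves every coordinate monotonically.

Except with probability $K^{-2}$, we have $\|X_j\|_\infty\le K^7$ for all $j$, and $\|g\|_\infty\le K$. In that case $Z$ lies in the cube $Q=[-J,J]^m$. If $x$ is also good, then:

- the stream has length at most $5mJ\le n$;
- its frequency vector satisfies $\|f-\sigma x\|_\infty\le K+(T+1)/2\le\sigma/4$;
- the stream is strict when $\zeta=+1$.

So the probability that $x$ is good and the algorithm fails to return a large coordinate is at most $\delta+K^{-2}$.

**Transcripts.** A *configuration* is a memory state together with a position in the stream. We add one absorbing configuration for streams longer than $n$, so there are at most $H=2^S(n+1)+1$ configurations. The *transcript* consists of the algorithm's random string and its configurations $q_0,\dots,q_T$ after each block except the last. It is independent of $x$ and $g$.

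Given the transcript, the $X_j$ are independent. Each is a Gaussian conditioned on the set $B_j$ of vectors whose block leads from $q_{j-1}$ to $q_j$. Call the transcript *typical* if every $B_j$ has Gaussian measure at least $1/(HK^4)$. A union bound shows that it is typical except with probability $T/K^4=2K^{-2}$.

Fix a typical transcript. Let $\varphi_j$ be the conditional characteristic function of $X_j$, and put
$$\Gamma=\Big\{\xi\in\mathbb R^m:\ \prod_j|\varphi_j(\xi)|\ge e^{-K}\Big\}.$$

**The large spectrum is close to a small subspace.** Choose $\xi_1,\dots,\xi_r\in\Gamma$ greedily, each at distance at least $K^{-6}$ from the span of the earlier ones, until this is impossible. Let $E$ be their span. Every point of $\Gamma$ is within $K^{-6}$ of $E$. We claim that
$$r=O(1+S/\log n).\tag{5.1}$$

Each $\xi\in\Gamma$ satisfies $|\varphi_j(\xi)|\ge1-1/K$ for at least half of the $j$. So some $j$ satisfies this for $k\ge r/2$ of the chosen vectors. For each of these $k$ vectors $\xi$, there is a phase $\alpha_\xi$ with
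$$\mathbb E\big[1-\cos(\langle\xi,X_j\rangle-\alpha_\xi)\big]\le1/K .$$
By Markov's inequality, with conditional probability at least $1/2$ the sum of these $k$ nonnegative terms is at most $2m/K\le2K^{-1/2}$. When this happens, each $\langle\xi,X_j\rangle$ is within $\pi K^{-1/4}$ of $\alpha_\xi+2\pi\mathbb Z$.

Now consider the unconditioned Gaussian. Each of the $k$ linear forms, given the earlier ones, is normal with standard deviation at least $1$. Its density modulo $2\pi$ is thus at most $1/\sqrt{2\pi}+1/(2\pi)<1$. So the event above has Gaussian measure at most $(2\pi K^{-1/4})^k$. Comparing the two estimates gives
$$(2\pi K^{-1/4})^k\ge\frac1{2HK^4},$$
which proves (5.1).

**Shifts orthogonal to $E$ are not noticed.** Let $\nu$ be the conditional density of $Z$. Let $v\perp E$ with $\|v\|_2\le K^4$, and put $\varepsilon=K^{-2}$. Then $|\langle\xi,v\rangle|\le\varepsilon$ for all $\xi\in\Gamma$.

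Fix an even Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Define
$$\tilde\nu(y)=\int\nu(y-\theta v)\,\varepsilon\psi(\varepsilon\theta)\,d\theta .$$
Its Fourier transform is $\hat\nu(\xi)\,\hat\psi(\langle\xi,v\rangle/\varepsilon)$, which equals $\hat\nu(\xi)$ on $\Gamma$. Outside $\Gamma$ we have $|\hat\nu(\xi)|\le e^{-K}e^{-\|\xi\|^2/2}$, the second factor coming from $g$. Fourier inversion gives $\|\nu-\tilde\nu\|_\infty\le e^{-K}$. Moreover,
$$\|\tilde\nu-\tilde\nu(\cdot-v)\|_1\le\int|\psi(u)-\psi(u-\varepsilon)|\,du\le\varepsilon\|\psi'\|_1 .$$
The total variation distance between $Z$ and $Z+v$, given the transcript, is $\int(\nu-\nu(\cdot-v))_+$. Splitting this integral at $Q$ bounds it by
$$\nu(Q^c)+\varepsilon\|\psi'\|_1+2e^{-K}(2J)^m=\nu(Q^c)+O(K^{-2}),\tag{5.2}$$
where we used $m\le\sqrt K$.

**The decoder.** Let the rows of $A$ be a basis of $E$, and let $P$ be the orthogonal projection onto $E$. From $Ax$ the decoder computes $Px$. It draws $Z$ from $\nu$ and runs the algorithm from $q_T$ on the last block, with $\sigma Px+Z$ in place of $Y$.

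For good $x$, the vector $v=\sigma(x-Px)$ is orthogonal to $E$ and has norm at most $\sigma m^{3/2}\le K^4$. So the outputs of the decoder and of the algorithm differ in total variation by at most (5.2).

The average of $\nu(Q^c)$ over all transcripts is at most $K^{-2}$, and typical transcripts have probability at least $1-2K^{-2}$. Hence for some typical transcript the decoder errs with probability at most $\delta+O(K^{-2})\le\delta+m^{-2}$. ∎

### 5.1 The final lower bounds

Let $n\ge m^{20}$, and suppose an algorithm with $S$ bits locates $\zeta$-good vectors with error $\delta$. Apply Lemma 5.1 to the hard distribution. Since $\delta+m^{-2}<1.4\,\delta$, Theorem 4 gives
$$1+S/\log n=\Omega(R(\delta)).$$
As $R(\delta)\ge\log m$, this means $S=\Omega(R(\delta)\log n)$. By Lemma 2.1, both lower bounds of Theorem 3 follow.

For Theorems 1 and 2, take $p=2$ and $n\ge m$. Use only the first $m'=\min\{m,\lfloor n^{1/20}\rfloor\}$ symbols, and replace $\delta$ by $\delta'=\max\{\delta,1/m'\}$. We have $\log m'=\Theta(\log m)$ and $\log(1/\delta')=\Theta(\log(1/\delta))$. The lower bounds for $m'$ and $\delta'$ are therefore the ones claimed. ∎

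## 6 A Matching Algorithm

We combine the random scaling of [AKO11, JST11] with CountSketch [CCF04]. Put
$$B=16\,\lambda\,m^{1-2/p}\,t^{2/p}.$$

---

**ALGORITHM 1.** $\ell_p$-FIND POSITIVE

**Step 1:** Choose independent uniform $u_i\in(0,1]$. Put $y_i=\lceil\max\{u_i,m^{-4}\}^{-1/p}\rceil$, and let $z_i=y_if[i]$.

**Step 2:** Maintain $O(\log m)$ independent rows of $\lceil800B\rceil$ counters. Each row assigns every index a random counter and a random sign. A counter holds the signed sum of its $z_i$.

**Step 3:** Estimate $z_i$ by the median, over the rows, of its counter multiplied by its sign. Return the index with the largest estimate.

---

**THEOREM 5.** *For $p\ge2$, $n\ge m$ and $1/m\le\delta\le1/2$, Algorithm 1 solves $\ell_p$-FINDPOSITIVE with error at most $\delta/2$, using $O(R(\delta)\log n)$ bits.*

*Proof:* There are $O(B\log m)=O(R(\delta))$ counters, each of absolute value at most $nm^2$. This gives the space bound.

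Define $\theta>0$ by $\theta^p=\|f\|_p^p/(8t)$, and put $\omega_i=|f[i]|^p/\theta^p$. The $\omega_i$ sum to $8t$, and the positive coordinates contribute more than $4t$.

**Some positive coordinate becomes large.** Except with probability $e^{-4t}\le\delta/16$, some $i$ with $f[i]>0$ has $u_i\le\omega_i$. Except with probability $m^{-3}$, every $u_i$ is at least $m^{-4}$. When both events hold, this $i$ has $z_i\ge\theta$.

**The remaining mass is small.** Put $V_i=\min\{1,(\omega_i/u_i)^{2/p}\}$, so that $\min\{z_i^2,\theta^2\}\le4\theta^2V_i$. The mean of $V_i$ is a concave function of $\omega_i$. With $\omega=8t/m$, Jensen's inequality gives
$$\sum_i\mathbb EV_i\le m\Big(\omega+\omega^{2/p}\int_\omega^1u^{-2/p}\,du\Big)\le2\lambda m\,\omega^{2/p}\le B,$$
because the integral is at most $\min\{\ln(1/\omega),\,p/(p-2)\}\le\lambda$. Since $B\ge16t$, the Chernoff bound gives $\sum_iV_i\le2B$ except with probability $e^{-B/3}\le\delta/16$. In that case
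$$\sum_i\min\{z_i^2,\theta^2\}\le8B\theta^2.\tag{6.1}$$

**The estimates are accurate.** Assume (6.1), and fix an index $i$ and a row. Another index $j$ with $|z_j|\ge\theta$ shares the counter of $i$ with probability at most $0.01$. The other indices contribute an error of mean zero and variance at most $\theta^2/100$. So the row estimates $z_i$ with error less than $\theta/3$ with probability at least $0.9$. All the medians then have error less than $\theta/3$, except with probability $m^{-3}$.

When all these events hold, the largest estimate exceeds $2\theta/3$, whereas every index with $f[i]\le0$ has an estimate below $\theta/3$. The total failure probability is at most $\delta/8+2m^{-3}\le\delta/2$. ∎

This gives the upper bounds in Theorems 1 and 3. Free randomness is not essential for a non-uniform algorithm. The output depends only on $f$ and the random string, and there are at most $(2n+1)^m$ vectors $f$. By Newman's argument [New91], a fixed list of $O(m\log n/\delta)$ strings gives error at most $\delta$ on all of them. An index into this list fits within the space bound.
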